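# Path-Free Energy Sufficiency in Mapped Environments via a Few Smooth Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery-powered robot must always keep enough energy to reach its charger. In free space, one smooth Control Barrier Function (CBF) of position and energy enforces this. Among obstacles, existing methods add a planner and store a homing path. We ask what it costs to discard that path. We consider a single integrator robot with parabolic power consumption in a known static environment in $\mathbb R^n$, $n\ge2$, with a charging region that the robot only has to enter. We show that $k$ smooth barriers can certify a visit to every point of a compact work region once the budget exceeds $\lceil n/k\rceil$ times the energy of a round trip to its farthest point. The factor does not depend on the number or shape of the obstacles, and no smaller factor holds in all environments. We also show that $n+1$ barriers, and in general no fewer, admit every state over the work region from which return is possible with a prescribed positive margin. These are existence results, with no bound on the derivatives of the barriers.

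## 1. Introduction

Inspection and mapping missions often outlast a battery charge. A robot on such a mission needs a control layer that maintains *energy sufficiency*, meaning that it reaches a charger before its budget is spent. Without obstacles, this can be done with a barrier
$$h=E_{nom}-E-V(x),$$
where $E_{nom}$ is the budget, $E$ is the energy consumed, and $V$ is a smooth bound on the energy needed to get home from position $x$ (Notomista et al., 2018; Fouad and Beltrame, 2022).

With obstacles, the natural choice of $V$ is proportional to the length of the shortest way home. This function is not differentiable where two routes tie. Smoothing it can create critical points, where the robot stalls while its idle power drains the battery. Fouad, Varadharajan and Beltrame (2023) avoid the difficulty by enlarging the state. Their layer stores a planner's waypoints, slides a reference point along them, and freezes them when the return begins. This raises a question: does the path-free barrier really fail among obstacles, and if not, how much battery does it cost?

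One might expect it to fail, since obstacles generally prevent continuous feedback from stabilizing a point globally. However, their problem only asks the robot to *enter a ball*, so the critical points of $V$ can be hidden inside that ball. The price is that some trajectories narrowly miss the charger and make another round trip.

In this work we determine that price. We keep their single integrator model and power law, and we assume a known static map in $\mathbb R^n$, $n\ge2$. Let $2R$ be the energy of a round trip to the farthest point of a compact work region. Our contributions are as follows.

1. In every environment, any budget above $2\lceil n/k\rceil R$ allows $k$ smooth barriers to certify a visit to each point of the region (Theorem 1). In particular, $n$ barriers lose arbitrarily little range.
2. The factor $\lceil n/k\rceil$ is optimal in the worst case, for all $n$ and $k$ (Theorem 2).
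3. To admit arbitrary missions in the region, up to any positive energy margin, the worst-case number of barriers is exactly $n+1$ (Theorem 3).

Section 2 reviews related work and Section 3 states the problem. Section 4 develops the building blocks, which Section 5 uses to obtain the sharp factor. Section 6 treats arbitrary missions. Section 7 specializes the results to ground and aerial robots, and Section 8 concludes.

## 2. Related work

Barriers for long-term autonomy are surveyed by Ames et al. (2019). The extensions to clutter or to richer dynamics that we know of compute a return path online. Besides Fouad et al. (2023), Naveed et al. (2024) validate and commit to return trajectories, and Niu et al. (2026) put the length of a sampled path into the barrier. For the related task of revisiting a set in time, van Wijk et al. (2026) build barriers from given backup controllers. Several barriers can be combined through their maximum (Glotfelter et al., 2017; Molnar and Ames, 2023; Lishkova et al., 2026). These works do not determine how many barriers are needed, or how much range a given number loses.

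Topology restricts smooth designs. Navigation functions among obstacles have unavoidable saddle points (Koditschek and Rimon, 1990), and de Sa and Ames (2026) give necessary conditions for a CBF to exist. Such results concern existence rather than cost. Discontinuous patchy feedback can be nearly time optimal (Ancona and Bressan, 2007), with a number of patches that depends on the problem and the tolerance.

Farber (2003) counts the continuous rules that a motion planner needs. Błaszczyk and Carrasquel (2016) and Recio-Mitter (2021) add length requirements. Their rules are families of paths with prescribed endpoints. Such paths may cross one another, so they need not come from a feedback or a barrier.

We borrow several classical ideas. Moving the zeros of a vector field into a ball is standard (Guillemin and Pollack, 1974); our task is to do it with sharp control of length. A cost of twice the diameter per dimension appears in Rotman's (2008) bound for geodesic loops. We also use replicator dynamics (Hofbauer and Sigmund, 1998), a pigeonhole argument in the spirit of Ostrand (1965), and the cup-product bound of Lusternik–Schnirelmann theory (Cornea et al., 2003).

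## 3. Background

### 3.1 Control barrier functions

A smooth function $h$ is a zeroing CBF if, at each state of the safe set $\{h\ge0\}$, some admissible input gives $\dot h\ge-\alpha(h)$, with $\alpha$ an extended class $\mathcal K$ function. A safety filter changes the mission input only when that input violates this inequality (Ames et al., 2019). We impose the inequality outside the charging region, since a sortie ends on arrival there.

### 3.2 Problem definition

The free space is a connected open set $\Omega\subset\mathbb R^n$, $n\ge2$. The charging region is the closure $\bar B\subset\Omega$ of an open ball $B$ of radius $\delta$. Let $D(x)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $\bar B$. As in Fouad et al. (2023),
$$\dot x=u,\qquad \dot E=\mathcal P(u)=m_0+m_1\|u\|+m_2\|u\|^2,\qquad \|u\|\le u_{max},$$
with $m_0,m_1,m_2>0$ and $v_*=\sqrt{m_0/m_2}\le u_{max}$.

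The least energy per unit length is $m_1+2\sqrt{m_0m_2}$, attained at speed $v_*$. We choose the energy unit so that this number is one. Thus $\mathcal P(u)\ge\|u\|$, with equality exactly when $\|u\|=v_*$.

**Definition 1.** An *energy barrier* is a function $h=E_{nom}-E-V(x)$, with $V:\mathbb R^n\to[0,\infty)$ smooth, such that $K=\{V\le E_{nom}\}$ is a compact subset of $\Omega$ and
$$\|\nabla V\|\ge1\quad\text{on }K\setminus\bar B. \tag{1}$$
It is *strict* if $\|\nabla V\|>1$ on $K\setminus B$.

Since $\dot h=-\mathcal P(u)-\nabla V\cdot u$, condition (1) is exactly the CBF condition at $h=0$. Under the feedback
$$u_h=-v_*\nabla V/\|\nabla V\|, \tag{2}$$
the robot stays in $K$ and $E+V$ does not increase. As $\dot E\ge m_0$, the robot reaches $\bar B$, using at most $V(x)$ energy. In particular $V\ge D$ on $K$.

**Remark 1.** A strict barrier gives an explicit filter. For a gain $\gamma_e>0$, the slack $F(u)=\dot h+\gamma_eh$ is concave in $u$, and $F(u_h)>0$ at safe states outside $B$. Put $b=\max\{0,-F(u_{nom})\}$ and
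$$u=u_{nom}+\frac{b}{b+F(u_h)}\,(u_h-u_{nom}).$$
Then $F(u)\ge0$, and $u=u_{nom}$ whenever $F(u_{nom})\ge0$. The input $u$ is admissible and locally Lipschitz if $u_{nom}$ is. With several barriers, the robot filters with one of them and may switch, at discrete times, to any other that is nonnegative. It remembers only the active index.

A robot that leaves the charger with $E=0$ arrives at $x$ with $E\ge D(x)$. This motivates the next definition.

**Definition 2.** Energy barriers $h_1,\dots,h_k$ with a common budget *serve* a compact set $A\subset\Omega$ if
$$D+\min_jV_j\le E_{nom}\quad\text{on }A. \tag{3}$$

Condition (3) is necessary for visiting each point of $A$ within the union of the safe sets. If it holds with margin $\epsilon$, then every outbound run in $A$ that wastes at most $\epsilon$ energy stays in that union.

Write $R=\max_AD$. No controller can visit a farthest point of $A$ and return with less energy than $2R$. Our problem is to find how much more $k$ energy barriers need.

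## 4. Energy sufficiency over a homing forest

We first reduce the design of a barrier to the design of a vector field. We then triangulate the work region, join the vertices to the charger by a forest of nearly shortest paths, and pull this forest into the charger. After this change of coordinates, a move within a simplex toward one of its vertices costs at most about one round trip.

### 4.1 From a vector field to a barrier

The following is a variant of the integral construction in converse Lyapunov theory.

**Lemma 1.** *Let $X$ be a locally Lipschitz vector field on an open set $N\subset\Omega$. Let $C\subset N$ be compact and $\ell:C\to\mathbb R$ continuous. Suppose the orbit from each $x\in C$ reaches $B$ after a length less than $\ell(x)$. Then, for any budget, there is a strict energy barrier with $V<\ell$ on $C$.*

*Proof.* The hypothesis at $x$ survives small changes of $x$ and small uniform changes of $X$ near the orbit segment. By compactness we may therefore assume that $X$ is smooth, with compact support in $\Omega$. Let $\phi_t$ be its flow, and let $\xi\ge0$ be smooth and positive exactly on $B$.

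Again by compactness, there are $t_*,\epsilon>0$ such that each $x\in C$ has a time $t_x<t_*$ with
$$\int_0^{t_x}\xi(\phi_tx)\,dt\ge\epsilon,\qquad \int_0^{t_x}\|X(\phi_tx)\|\,dt<\ell(x)-\epsilon .$$
Put $\epsilon_1=\epsilon/(4t_*)$ and $g=\epsilon_1+(\|X\|^2+\epsilon_1^2)^{1/2}$. Fix $Q>E_{nom}\sup g/\epsilon_1$, so that also $Q>E_{nom}$. For $\beta>0$ define
$$w(t,x)=\exp\Big(-\beta\int_0^t\xi(\phi_sx)\,ds\Big),\qquad V(x)=\int_0^{t_*}g(\phi_tx)\,w(t,x)\,dt+Q\,w(t_*,x).$$

The function $V$ is smooth and positive. It is at least $Q$ outside $\bar B\cup\operatorname{supp}X$, so $K$ is a compact subset of $\Omega$. Differentiation along the flow gives
$$\nabla V\cdot X=\beta\xi V-g+\big(g-Q\beta\xi\big)(\phi_{t_*}x)\;w(t_*,x).$$
On $K\setminus B$ we have $\xi=0$ and $w(t_*,x)\le E_{nom}/Q$. Hence $\nabla V\cdot X<-g+\epsilon_1\le-\|X\|$, which forces $\|\nabla V\|>1$.

Finally, on $C$,
$$V\le\ell-\epsilon+2\epsilon_1t_*+(t_*\sup g+Q)e^{-\beta\epsilon},$$
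and this is less than $\ell$ for large $\beta$. ∎

### 4.2 Forest construction

In a rooted forest, let $\operatorname{dep}(v)$ be the length of the forest path from $v$ to its root.

**Lemma 2.** *Let $A\subset\Omega$ be compact and $\epsilon>0$. There are a triangulation of a large cube containing $A$, with simplices of diameter at most $\epsilon$, and a forest $T$ in its edge graph, with roots in $B$, such that:*

*(a) every simplex with a vertex in $T$ lies in $\Omega$ and in the interior of the cube;*

*(b) every vertex $v$ of a simplex meeting $A$ belongs to $T$, and $\operatorname{dep}(v)\le D(v)+\epsilon$;*

*(c) every vertex of $T$ has depth at most $R+2\epsilon$.*

*Proof.* Take a compact neighbourhood $A_1\subset\Omega$ of $A$. Cover it by finitely many small balls, and choose a nearly shortest polygonal path from each centre to $B$. This gives a compact set $A_2$, with $A_1\subset A_2\subset\Omega$, in which each $y\in A_1$ has a polygonal path to $B$ shorter than $D(y)+\epsilon/2$.

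Choose a cubical grid with cell diameter $\eta<\epsilon/(2n+2)$. Take it so fine that cells meeting $A$ lie in $A_1$ and the $2\eta$-neighbourhood of $A_2$ lies in $\Omega$. Work in a large cube made of grid cells that contains this neighbourhood.

Fix a path as above for each corner of each cell meeting $A$. Add finitely many hyperplanes to those of the grid, so that the supporting lines and endpoints of all segments of these paths are intersections of hyperplanes. Triangulate the resulting complex of convex polytopes without new vertices, which is possible for any finite such complex (Rourke and Sanderson, 1972, Chapter 2). The chosen paths are now edge paths.

Let $v$ be a vertex in a cell meeting $A$. Suppose it lies in the relative interior of a face of that cell of positive dimension. Some line of the arrangement passes through $v$ within that face. Following it leads to a vertex in a face of lower dimension, along an edge path of length at most $\eta$. After at most $n$ such steps we reach a corner $y$, and $D(y)\le D(v)+\eta$. Thus $v$ has an edge path in $A_2$, shorter than $D(v)+\epsilon$, to a vertex in $B$.

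In the graph of edges contained in $A_2$, take a shortest-path forest rooted at the vertices in $B$. Keep only the vertices required in (b) and their ancestors. All three properties follow. ∎

Let $J$ be the number of vertices of $T$. Let $p(v)$ be the parent of $v$, with $p(v)=v$ at a root, and put $e_v=[v,p(v)]$. Write $\lambda_v(x)$ for the barycentric coordinates of $x$, and $\lambda(e)$ for their sum over the vertices of $e$. With $v$ ranging over the vertices of $T$, define
$$N=\bigcup_v\{\lambda_v>0\},\qquad G=\sum_v\frac1{1-\lambda(e_v)}. \tag{4}$$
The set $N$ is open and $A\subset N\subset\Omega$. The function $G$ is convex on each simplex and infinite exactly on $T$. The compact sets $\{G\ge H\}$ shrink to $T$ as $H\to\infty$.

### 4.3 Homing along the forest

Put $\rho_v(x)=\operatorname{dist}(x,e_v)$, $U_v=\{\rho_v<\mu\}$ and $U=\bigcup_vU_v$.

**Lemma 3.** *For all small $\mu>0$, there are a smooth field $Z_0$ on $U\subset N$ and a number $H>1$, with $\{G\ge H\}\subset U$, such that:*

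*(a) $G$ strictly increases along $Z_0$ on $\{H\le G\le2H\}$;*

*(b) every orbit from $U_v$ converges to a root, has length at most $\operatorname{dep}(v)+3\epsilon$, and stays in $B$ after a time bounded independently of its starting point.*

*Proof.* *Step 1: attraction to $T$.* On $U_v$, project orthogonally onto the line of $e_v$. Compose with a smooth map of that line onto $e_v$ that sends each outer third of $e_v$, and the ray beyond it, to the adjacent endpoint. For a root use the constant map. For small $\mu$, two sets $U_v,U_w$ meet only near a common vertex of $e_v,e_w$, where both maps equal that vertex. They therefore define a smooth map $\pi:U\to T$.

Under $\dot x=\pi(x)-x$, each $U_v$ is forward invariant. The normal component decays exponentially. The coordinate along $e_v$ solves an autonomous scalar equation, so it is monotone. Orbits thus have length at most $\epsilon+2\mu$.

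For small $\mu$, every vertex $w$ with $\lambda_w(\pi(x))>0$ has $\lambda_w(x)\ge1/4$. Hence $x$ and $\pi(x)$ share a simplex, and $\dot\lambda_w=\lambda_w(\pi(x))-\lambda_w(x)$ for all $w$. If $1-\lambda(e)<1/4$ at $x$, then $\pi(x)\in e$, and the term of (4) for $e$ equals its own derivative. Every other term is at most $4$, with derivative at least $-16$. So $\dot G\ge G-20J$ off $T$. Fix $H>20J$ with $\{G\ge H\}\subset U$.

*Step 2: motion along $T$.* Choose $0<r'<r<\mu/4$ so that the closed $2r$-neighbourhood of $T$ lies in $\{G>2H\}$ and that of each root lies in $B$. Let $\zeta_v$ be a smooth cutoff equal to $1$ where $\rho_v\le r$ and to $0$ where $\rho_v\ge r+r'$.

Start with $y=\pi$. Process the non-root vertices, children before parents, each time replacing
$$y\ \leftarrow\ (1-\zeta_v)\,y+\zeta_v\,p(v).$$
Set $Z_0(x)=y(x)-x$. The field is unchanged on $\{G\le2H\}$, which proves (a).

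An orbit from $U_v$ follows Step 1 until $\rho_w\le r+r'$ for some $w$. This takes time at most $\log(\mu/r)$. The segment $e_w$ meets $e_v$, so $\operatorname{dep}(w)\le\operatorname{dep}(v)+\epsilon$.

Suppose $w$ is not a root, and follow the orbit until $\rho_{p(w)}\le r+r'$. During this stage the only active cutoffs belong to $w$, its children and its siblings. Hence $y\in e_w$, and convexity of $\rho_w$ gives $\dot\rho_w\le-\rho_w$. Within time $r'/r$ we have $\rho_w\le r$. From then on $y=p(w)$ and the motion is straight. The stage therefore has bounded duration, and its length is at most $|e_w|+r+(\epsilon+2r)r'/r$.

Repeat with $p(w)$ in place of $w$. At a root, $y$ is that root, and the orbit converges to it inside $B$ over a length at most $2r$. There are at most $J$ stages, so (b) holds when $\mu$, $r$ and $r'/r$ are small. ∎

By (a), the set $\{G\ge H\}$ is forward invariant. Let $Z$ be $Z_0/(\|Z_0\|^2+\nu^2)^{1/2}$, multiplied by a smooth cutoff that is compactly supported in $U$ and equals one near this set. Let $\psi_t$ be the flow of $Z$. On this set, travel time under $Z$ is at most the length plus $\nu$ times the travel time under $Z_0$. For small $\nu>0$ we obtain
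$$\|Z\|\le1,\qquad \psi_S(\{G\ge H\})\subset B,\qquad S=R+6\epsilon. \tag{5}$$

### 4.4 Pulling the forest into the charger

For $0<\tau\le H$, let $\theta$ be smooth and nondecreasing, equal to $0$ up to $H$ and to $1$ from $H+\tau$ on. Define
$$\chi=\theta(G),\qquad \Phi(x)=\psi_{S\chi(x)}(x),\qquad W=\{G>H+\tau\}.$$
The function $\chi$ is a smooth function of the barycentric coordinates. So $\Phi$ is Lipschitz, and smooth on each simplex. By (5), $\Phi(\overline W)\subset B$. For a curve $\gamma$ in a simplex,
$$\frac{d}{dt}\Phi(\gamma)=\mathrm d\psi_{S\chi}(\gamma)\,\dot\gamma+S\dot\chi\,Z(\Phi(\gamma)). \tag{6}$$
Let $L(\gamma)$ be the length of $\Phi\circ\gamma$ over the times when $\gamma\notin W$.

An *$m$-leg path* is a polygonal line $x_0,\dots,x_m$ in one simplex, with $x_0\in N$, in which each $x_i$ lies on the segment from $x_{i-1}$ to a vertex of $T$ in that simplex. Legs may have length zero.

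**Lemma 4.** *The map $\Phi$ is a bi-Lipschitz homeomorphism of $N$. If $\tau$ is small, every $m$-leg path $\gamma$ satisfies*
$$D(\Phi(x_0))+L(\gamma)\le2m(S+\epsilon). \tag{7}$$

*Proof.* The equation $\Phi(x)=z$ means that $x=\psi_{-t}z$ with $t-S\chi(\psi_{-t}z)=0$. By Lemma 3(a), $\chi$ is nondecreasing along $Z$, so the left side increases in $t$ with slope at least one. It has a unique zero, which lies in $[0,S]$ and is Lipschitz in $z$. The flow preserves $N$, so the first claim follows.

Next we have
$$D(\Phi(x))\le S(1-\chi(x)),\qquad x\in N. \tag{8}$$
If $\chi(x)>0$, this follows by continuing the $Z$-orbit until time $S$. If $\chi(x)=0$, then $\Phi(x)=x$, and Lemma 2 gives $D(x)\le R+3\epsilon$.

Consider one leg. Since $G$ is convex along it, $\chi$ is first nonincreasing and then nondecreasing. The second term of (6) therefore contributes at most $S(\chi(x_{i-1})+\chi(x_i))$ to $L$. Where $G\le H$, the first term contributes at most $\epsilon$. It remains to bound the first term on the shell $\{H\le G\le H+\tau\}$.

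Let $v$ be a vertex of $T$ and $x$ a point of a simplex containing $v$. Along $x+t(v-x)$, the function $G$ is either identically infinite or rational with a pole at $t=1$. So it equals $H$ only finitely often. The measure of the set of $t\in[0,1]$ in the shell is upper semicontinuous in $x$ and decreases to zero with $\tau$. By Dini's theorem it does so uniformly.

The derivatives $\mathrm d\psi_t$, $0\le t\le S$, are bounded independently of $\tau$. Hence the shell contributes at most $\epsilon$ for small $\tau$, uniformly over all legs. Adding (8) and the $m$ legs gives
$$S(1-\chi(x_0))+\sum_{i=1}^m\big[S(\chi(x_{i-1})+\chi(x_i))+2\epsilon\big]\le2m(S+\epsilon).\qquad∎$$

## 5. Energy sufficiency with $k$ barriers

### 5.1 Construction of the barriers

Fix $\tau$ as in Lemma 4. We now need fields whose orbits are close to paths with few legs. Number the vertices of $T$ as $v_1,\dots,v_J$ and write $\lambda_j=\lambda_{v_j}$. For $M>1$ define on $N$
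$$Y_M(x)=\sum_j\omega_j\,(v_j-x),\qquad \omega_j=\frac{M^j\lambda_j}{a},\qquad a=\sum_jM^j\lambda_j .$$
This field is locally Lipschitz and tangent to every simplex. Along its orbits $\dot\lambda_j=\omega_j-\lambda_j$. In particular $\sum_j\lambda_j$ is nondecreasing, and orbits stay in $N$ for all positive times. Differentiation gives $\dot\omega_j=\omega_j\sum_l\omega_l(M^j-M^l)/a$. Since $M^l/a\ge\omega_l$,
$$\frac d{dt}\sum_{j\ge i}\omega_j=\sum_{l<i\le j}\omega_l\omega_j\frac{M^j-M^l}{a}\ \ge\ (M-1)\sum_{l<i\le j}\omega_l^2\omega_j . \tag{9}$$

The compact set $C=\Phi^{-1}(A)\setminus W\subset N$ contains no vertex of the triangulation. So there is $\kappa>0$ such that every $x\in C$ has at least two barycentric coordinates of size at least $\kappa$, and also has $\max_j\lambda_j\ge\kappa$.

Call a barycentric coordinate *undecided* if it lies in the open interval
$$I_M=\big(\exp(-M^{J+1}),\ M^{-1/2}\big).$$
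For a fixed $m\ge1$, let $C_M$ be the compact set of points of $C$ with at most $m-1$ undecided coordinates.

**Lemma 5.** *Let $t_1=m\log(4H)$. For all large $M$ and all $x\in C_M$, the $Y_M$-orbit $\gamma:[0,t_1]\to N$ from $x$ enters $W$ and satisfies*
$$D(\Phi(x))+L(\gamma)<2m(S+\epsilon)+\epsilon .$$

*Proof.* Suppose this fails for points $x_M$ and orbits $\gamma_M$ along a sequence $M\to\infty$. Pass to a subsequence on which the points lie in one simplex and converge. Arrange also that each initial coordinate stays below, inside or above $I_M$ throughout the sequence.

Let $i_0$ be the largest index with $\lambda_{i_0}(x_M)\ge M^{-1/2}$. It exists once $M^{-1/2}\le\kappa$. Initially $\sum_{j<i_0}\omega_j\le M^{-1/2}$, and by (9) this remains true.

Suppose instead that $\lambda_j(x_M)\le\exp(-M^{J+1})$. From $a\ge\kappa$ we get $\dot\lambda_j\le M^J\lambda_j/\kappa$. Therefore, on $[0,t_1]$,
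$$\omega_j\le\kappa^{-1}M^J\exp\big(-M^{J+1}+t_1M^J/\kappa\big)\longrightarrow0 .$$
So all weights tend to zero, except possibly that of $i_0$ and those of the undecided coordinates. This leaves at most $m$ indices.

By (9), the tail sums of the weights are monotone in time. Helly's selection theorem gives a subsequence on which all weights converge pointwise. Integrating (9) gives $\int\omega_l^2\omega_j\,dt\le1/(M-1)$ for $l<j$. In the limit, therefore, exactly one weight equals one at almost every time. Its index is nondecreasing in time and takes at most $m$ values.

The equation $\dot\gamma_M=\sum_j\omega_jv_j-\gamma_M$ now shows that $\gamma_M$ converges uniformly to an $m$-leg path $\gamma$, with derivatives converging in $L^1$. Some leg of $\gamma$, heading for $v_j$, lasts at least $\log(4H)$. At its end $1-\lambda_j\le1/(4H)$, so $G\ge4H$. Thus $\gamma$ enters the open set $W$, and so does $\gamma_M$ for large $M$.

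Since $W$ is open and $\Phi$ is smooth on the simplex, $\limsup L(\gamma_M)\le L(\gamma)$. Together with (7), this contradicts the choice of $x_M$. ∎

**Theorem 1.** *In the setting of Section 3.2, let $A\subset\Omega$ be compact, $R=\max_AD$ and $k\ge1$. If*
$$E_{nom}>2\lceil n/k\rceil R,$$
*then $A$ is served by $k$ strict energy barriers, with strict inequality in (3).*

*Proof.* Put $m=\lceil n/k\rceil$. Choose $\epsilon$ with $2m(R+7\epsilon)+\epsilon<E_{nom}$, and carry out the constructions above. Choose $M_1,\dots,M_k$ large enough for Lemma 5, with the intervals $I_{M_j}$ pairwise disjoint and contained in $(0,\kappa)$.

A point of $C$ has at most $n+1$ nonzero coordinates, and two of them are at least $\kappa$. So at most $n-1<km$ of its coordinates lie in these intervals, and some interval contains at most $m-1$. Hence the sets $C_{M_j}$ cover $C$. It follows that the compact sets
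$$A_j=\Phi(C_{M_j})\cup\big(A\cap\Phi(\overline W)\big)$$
cover $A$.

Define a field $X_j$ on $N$ by letting $X_j(\Phi(x))$ be the right side of (6) with $\dot\gamma=Y_{M_j}(x)$. The function $\chi$ is smooth in the barycentric coordinates, and their derivatives along $Y_{M_j}$ are locally Lipschitz in $x$. So $\dot\chi$ is locally Lipschitz, even across faces. By Lemma 4, $X_j$ is locally Lipschitz as well. Its orbits are the images under $\Phi$ of the orbits of $Y_{M_j}$.

Recall that $\Phi(\overline W)\subset B$. By Lemma 5, the $X_j$-orbit from each $z\in A_j$ reaches $B$ after a length less than $E_{nom}-D(z)$. Apply Lemma 1 to each $X_j$, with $\ell=E_{nom}-D$. ∎

### 5.2 Effect of distant obstacles

The lower bound holds for a wider class of controllers.

**Definition 3.** A *return law* is a locally Lipschitz controller, defined on an open set of states $(x,E,z)$ with $x\in\Omega$. Its optional internal state $z$ has locally Lipschitz dynamics. The initial value of $z$ is a continuous function of the starting position, defined on an open set. The law *serves* $x$ if, started at $x$ with $E=D(x)$, it reaches $\bar B$ with $E\le E_{nom}$.

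Feedback (2) is a return law that serves every $x\notin\bar B$ with $D(x)+V(x)\le E_{nom}$.

**Proposition 1.** *Let $R_0>0$ and let $\Gamma\subset\{D\ge R_0\}$ be compact. Suppose that $q$ cohomology classes of $\Omega$, of positive degree, vanish on $\{D<R_0\}$ and have nonzero cup product on $\Gamma$. If each point of $\Gamma$ is served by one of $k$ return laws, then*
$$E_{nom}\ge2\lceil(q+1)/k\rceil R_0 .$$

*Proof.* Put $m=\lceil(q+1)/k\rceil-1$, so that $km\le q$. Suppose $E_{nom}<2(m+1)R_0$.

For each law, let $\gamma(x,s)$ be the position after spending energy $s$ from $x$. This map is continuous on a relatively open subset of $\Omega\times[0,\infty)$, and it has speed at most one in $s$.

A successful return from $\Gamma$ ends at some $s\in[R_0,E_{nom}-R_0]$. If $m=0$ this interval is empty, a contradiction. Otherwise it is shorter than $2mR_0$, so each of its points is at distance less than $R_0$ from one of $m$ numbers $s_1,\dots,s_m$.

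For each law and each $i$, let $O_i$ be the open set of points $x$ that have a *witness* $s$ satisfying
$$D(\gamma(x,s))+|s-s_i|<R_0 .$$
These $km$ sets cover $\Gamma$. If $s\le s''\le s'$, and $s,s'$ are witnesses for $x\in O_i$, then
$$D(\gamma(x,s''))\le\tfrac12\big(D(\gamma(x,s))+D(\gamma(x,s'))+s'-s\big)<R_0 .$$

A witness for $x$ is also a witness for nearby points. A partition of unity therefore gives a continuous function $\bar s$ on $O_i$ with $D(\gamma(x,\bar s(x)))<R_0$. The homotopy $\gamma(x,t\bar s(x))$, $0\le t\le1$, moves $O_i$ into $\{D<R_0\}$ within $\Omega$. So all $q$ classes vanish on each of the $km$ sets.

If $q$ classes vanish on $q$ open sets, one class on each, their cup product vanishes on the union (Cornea et al., 2003, Chapter 1). Since $km\le q$, the product vanishes on $\Gamma$, a contradiction. ∎

**Theorem 2.** *For every $n\ge2$, $k\ge1$ and $0<\rho<\lceil n/k\rceil$, there are an environment and a compact set $A$, with $R=\max_AD>0$, that cannot be served with budget $2\rho R$ by $k$ return laws. In particular, $k$ energy barriers cannot serve it.*

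*Proof.* Smoothly embed the torus $\Gamma=(S^1)^{n-1}$ in the half-space $\{x_1>0\}$, with a point of least $x_1$ on the first axis. Let $\Omega$ consist of the half-space $\{x_1<0\}$, a thin tubular neighbourhood of $\Gamma$, and a thin tube along the axis joining them. Then $\Omega$ deformation retracts onto $\Gamma$. It has $q=n-1$ classes of degree one whose product is nonzero on $\Gamma$.

Scale this configuration by $\epsilon$ about the origin, and centre $B$ at $(-R_0-\delta,0,\dots,0)$. The set $\{D<R_0\}$ is a ball, so the classes vanish on it. On $A=\Gamma$ we have $R_0\le D\le R_0+O(\epsilon)$. Proposition 1 requires a budget of at least $2\lceil n/k\rceil R_0$, which exceeds $2\rho R$ for small $\epsilon$. ∎

**Remark 2.** Simple obstacles suffice in low dimensions. In the plane, take one small distant pillar, a circle $\Gamma$ around it, and the winding number. In space, take two small linked rings, a torus $\Gamma$ around one ring, and the two linking numbers. A path-based layer escapes Proposition 1 because its stored path may depend on the robot's history, or jump with its position.

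## 6. Application to arbitrary missions

Definition 2 concerns a robot that travels out economically. A wandering robot may occupy any state with $E+D(x)<E_{nom}$ and still be able to return. To admit nearly all such states, we need $\min_jV_j$ to be close to $D$.

**Theorem 3.** *In the setting of Section 3.2, for every compact $A\subset\Omega$, every budget and every $\epsilon>0$, there are $n+1$ strict energy barriers with*
$$\min_jV_j\le D+\epsilon\quad\text{on }A. \tag{10}$$
*For every $n\ge2$, there are $\Omega$, $A$ and $\epsilon>0$ for which no $n$ energy barriers with budget at least $R+\epsilon$ satisfy (10).*

*Proof.* *Sufficiency.* Apply Lemma 2 to a compact neighbourhood $A^+\subset\Omega$ of $A$. Let $\Sigma$ be the finite union of the hyperplanes spanned by the $(n-1)$-simplices. We first construct a homing field for any compact set $C\subset A^+\setminus\Sigma$.

For each $n$-simplex $\sigma$ meeting $C$, choose a vertex $v_\sigma$. Let $C_\sigma$ be the union of the segments from $C\cap\sigma$ to $v_\sigma$. Apart from its tip, this compact set lies in the interior of $\sigma$. So $C_\sigma\cap\overline U$ shrinks to $v_\sigma$ as $\mu\to0$.

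In Lemma 3, $Z_0(x)=v_\sigma-x$ at all points of $U$ that lie in a fixed neighbourhood of $v_\sigma$ and are farther than $\mu/2$ from $T$. For small $\mu$, we can therefore extend $Z_0$ smoothly by $v_\sigma-x$ to disjoint neighbourhoods of the sets $C_\sigma\setminus U$ in $N$.

The orbit from $x\in C\cap\sigma$ runs straight until it lies in some $U_w$ with $v_\sigma\in e_w$. Here $\operatorname{dep}(w)\le D(x)+3\epsilon$, by Lemma 2(b). By Lemma 3(b), the orbit converges to a root and has total length at most $D(x)+7\epsilon$.

Next choose small vectors $b_0,\dots,b_n$ with $\bigcap_j(\Sigma+b_j)=\emptyset$. Almost every choice works. Indeed, any $n+1$ hyperplanes have linearly dependent normals, so a common point of their translates imposes a nontrivial affine condition on $(b_0,\dots,b_n)$. Take $\|b_j\|$ smaller than $\epsilon$ and than the distance from $\overline N$ to the complement of $\Omega$. Take it also so small that $A-b_j\subset A^+$ and all translated roots lie in $B$.

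Cover $A$ by compact sets $A_j\subset A\setminus(\Sigma+b_j)$. Construct the field above for $A_j-b_j$ and translate it by $b_j$. It brings each $x\in A_j$ to $B$ after a length less than $D(x)+8\epsilon$. Lemma 1 gives (10) with $8\epsilon$ in place of $\epsilon$, and $\epsilon$ was arbitrary.

*Necessity.* Let $p_0,\dots,p_n$ be the vertices of a regular simplex on the unit sphere, and let $A$ be the simplex with vertices $p_i/2$. Put $f(x)=\min_i\|x-p_i\|$. On the facet of $A$ opposite $p_i/2$, the difference $\|x-p_i\|-f(x)$ is positive. Choose $0<\epsilon<0.1$ so that it exceeds $3\epsilon$ there.

Place $B$ away from the unit ball. Join the points $p_i$ to $\partial B$ by disjoint smooth arcs of a common length $\ell\ge10$. The arcs meet the two closed balls only at their ends, at right angles. Let $\Omega$ be a thin neighbourhood of the balls and arcs. As its width tends to zero, its path distances converge uniformly to those of the union. For a small width, the following therefore hold for all $x\in A$:

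- $|D(x)-\ell-f(x)|\le\epsilon$.
- Any $y$ within path distance $3$ of $x$ with $D(y)\le\ell-1$ lies in one of $n+1$ fixed, mutually separated corridor pieces. In the $i$-th piece, $D(y)\ge\ell+\|x-p_i\|-3-\epsilon$.

Suppose $k$ barriers satisfy (10), and put $A_j=\{x\in A:V_j\le D+\epsilon\}$. For $x\in A_j$, let $y_j(x)$ be the point reached after length $3$ under feedback (2) for $V_j$. This point depends continuously on $x$, and
$$D(y_j(x))\le V_j(x)-3\le\ell+f(x)+2\epsilon-3\le\ell-1 .$$
So $A_j$ splits into disjoint compact sets $A_{j0},\dots,A_{jn}$, according to the corridor containing $y_j(x)$. On $A_{ji}$ we have $\|x-p_i\|\le f(x)+3\epsilon$.

The closed sets $F_i=\bigcup_jA_{ji}$ thus cover the simplex $A$, and each $F_i$ misses the facet opposite the $i$-th vertex. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), such sets have a common point. Each barrier assigns this point to at most one corridor, so $k\ge n+1$. ∎

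**Remark 3.** Suppose a mission stays in $A$ and ends at the charger having used at most $E_{nom}-\epsilon$. Then $E+D(x)\le E_{nom}-\epsilon$ throughout. Under (10), the whole mission lies in the union of the safe sets.

## 7. Results for ground and aerial robots

The ideal range is $E_{nom}/2$. The table gives the fraction of it that can be guaranteed in every known environment, up to an arbitrarily small loss. The last column gives the worst-case number of barriers required by Theorem 3.

| Workspace | One barrier | Two barriers | Three barriers | Barriers for arbitrary missions |
|---|---|---|---|---|
| Plane | $1/2$ | $1$ | $1$ | $3$ |
| Space | $1/3$ | $1/2$ | $1$ | $4$ |

For scale, take the straight-line part of the power model fitted by Fouad et al. (2023), with their 20 W payload. It gives about 80 J/m at $v_*\approx0.87$ m/s. A single integrator with this model and their 12 kJ budget has an ideal range of about 75 m. One smooth barrier can always provide about 37 m, and a single small pillar beyond that distance can prevent it from doing better. Two barriers restore the ideal range, up to an arbitrarily small loss, in any planar map.

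## 8. Conclusions

For a single integrator in a known static environment, energy sufficiency does not require a stored homing path. With $k$ smooth barriers, the worst-case price of discarding the path is exactly the factor $\lceil n/k\rceil$ in budget, however cluttered the environment is. With $n+1$ barriers, arbitrary missions in a compact region are admitted up to any positive margin.

The construction uses very thin shells and widely separated scales, so its barriers may be too steep for a robot with noisy localization. Unlike the framework of Fouad et al. (2023), it does not handle a growing map or unicycle kinematics. Finding the best factor under a bound on the derivatives of $V$, and updating the barriers as the map grows, are natural next problems.
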